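# HOW MUCH FETCHING IS NEEDED TO MATCH THE GENIE? AN ASYMPTOTICALLY EXACT LAW FOR ONLINE FRACTIONAL CACHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies online fractional caching with arbitrary bounded demands and a fixed fetching price. The policy may fetch $\mu$ files per slot in the long run. It is compared with a genie that sees $T$ slots ahead and fetches $\nu$ files per slot. Demands lie in $[0,d]$ and are forecast one slot ahead to within $\pm\varepsilon/2$. For a fixed system, as $\nu\to0$ and $\nu T\to\infty$ with $\mu/\sqrt\nu$ fixed, we show that the minimax loss in cache hit per slot is

$$\frac d2\Big(\frac{\mu_*^2}{m}-m\Big)+\varepsilon m+o(\sqrt\nu),\qquad \mu_*=\gamma\sqrt\nu,\quad m=\min\{\mu,\mu_*\}.$$

With demands and errors measured in the dual norm, the formula holds for every finite-dimensional compact convex placement set and every norm as fetching cost. The geometry enters only through the constant $\gamma$. The upper bound is non-asymptotic and is attained by a Drift-Plus-Penalty (DPP) algorithm. We also show the following: (i) with exact forecasts, the budget $\mu_*$ gives zero long-run loss; (ii) with exact forecasts of $W$ slots, the zero-loss threshold is $(1+o(1))\gamma\sqrt{\nu/W}$ as $W\nu\to0$ and $\nu T\to\infty$; (iii) for a cache of size $C$ and $F\ge2C$ files, an explicit update attains $\gamma$ exactly when $F=2C$, and asymptotically as $F\to\infty$.

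***Index Terms*—** Caching, fetching cost, drift-plus-penalty, minimax dynamic regret, prediction.

## 1. INTRODUCTION

A cache can follow changing demands only by downloading new files, and the bandwidth for this is limited. Online learning gives caching policies with small regret against the best fixed placement [1, 2], also in the presence of fetching costs [3] or predictions [4]. For non-stationary demands, however, a fixed placement is a weak benchmark. The authors in [5] therefore impose a time average fetching budget and use the $T$-slot lookahead genie of [6] as the benchmark. Their aim is to bound the loss by the error of a one-slot demand predictor. This raises a basic question: for a given budget and forecast accuracy, how close to the genie can any policy come?

Existing answers are accurate up to constant factors. The authors in [7, 8, 9] bound dynamic regret plus movement cost, with matching orders in [8, 9]. There, movement is priced rather than budgeted. Under a movement budget, the order of the minimax static regret is found in [10]. For dynamic regret, [11] identifies the scale of budget needed for sublinear regret. It also gives an upper bound with a term inversely proportional to the budget, and leaves the tightness of that term open. Prediction windows are treated in [12] for strongly convex costs. For general geometries, mirror descent is known to attain the optimal static regret up to a logarithmic factor [13], and up to a constant factor for symmetric sets [14]. To our knowledge, neither the exact trade-off nor the budget at which the loss vanishes was known.

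**Contributions of the paper:** We determine the minimax loss to first order for a slow genie, i.e., for $\nu\to0$ and $\nu T\to\infty$ with $\mu/\sqrt\nu$ fixed. Placements are fractional, hits are linear, and the fetching price is constant. The answer is one curve, common to all finite-dimensional compact convex placement sets and all norms (Theorem 1). It shows that two different quantities agree to first order:

- the fetching rate needed to lose nothing when forecasts are exact;
- the loss per unit of demand when there are no forecasts and fetching is free.

We then evaluate the constant for large catalogs (Theorem 2) and find the zero-loss threshold for longer exact forecasts (Theorem 3). The converse also shows that the guarantee stated in [5, Corollary 1] is not attainable for general demands.

The main step is to build a smooth potential on whole demand histories whose gradient is an online policy, without losing any constant factor. The construction adapts Pisier's martingale renorming [15], which entered online learning through [13, 16]. Extracting a policy from a smoothed work function is also the idea of [17]. The virtual queue argument follows [6], the forecast correction is the single-step optimistic update of [18], and our explicit update uses a shifted entropy as in [19]. For the converse, we turn a nearly extremal martingale into a demand process whose persistence is tuned to the budget.

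## 2. CACHING MODEL AND PROBLEM SETUP

A server stores fractions of $F$ files in a cache of size $C$. Its placement in slot $t$ is a point $X_t$ of

$$\mathcal X_{F,C}:=\{x\in[0,1]^F:\mathbf 1^\top x=C\}.$$

The demand vector is $\Theta_t$ and the cache hit is $\Theta_t^\top X_t$. The amount fetched is $\|X_t-X_{t-1}\|$, where $\|u\|:=\|u\|_1/2$. This is the relaxed problem of [5] with unit fetching price and with budgets counted in files.

More generally, let $\mathcal X$ be a finite-dimensional compact convex set, and let $\|\cdot\|$ be any norm on $E:=\mathrm{span}(\mathcal X-\mathcal X)$. This covers unequal file sizes and file-dependent prices. Let $\Delta>0$ be the diameter of $\mathcal X$. Only differences of placements affect the loss, so we regard demands as elements of the dual space $E^*$, with norm $\|\cdot\|_*$. For $\mathcal X_{F,C}$, we have $\|\theta\|_*=\max_f\theta_f-\min_f\theta_f$.

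A policy chooses $X_t$ from the demands $\Theta_1,\dots,\Theta_{t-1}$ and the forecasts $\hat\Theta_1,\dots,\hat\Theta_t$. These sequences are fixed in advance and are arbitrary subject to the following.

**Assumption 1** *For some $d>0$ and $0\le\varepsilon\le d$, we have $\|\hat\Theta_t\|_*\le d-\varepsilon$ and $\|\Theta_t-\hat\Theta_t\|_*\le\varepsilon$ for all $t$.*

For $\mathcal X_{F,C}$, this amounts to demands in $[0,d]$ that are forecast to within $\pm\varepsilon/2$. In one direction, clip the forecasts to $[\varepsilon/2,d-\varepsilon/2]$. In the other, add suitable multiples of $\mathbf 1$. The case $\varepsilon=0$ means exact forecasts, and $\varepsilon=d$ means no forecasts.

Time is divided into blocks of $T$ slots. For $0<\nu\le\Delta$, a schedule $Y_0,Y_1,\dots\in\mathcal X$ is *admissible* if

$$\frac1T\sum_{t=jT+1}^{(j+1)T}\|Y_t-Y_{t-1}\|\le\nu\qquad\text{for all }j\ge0.$$

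The loss and the fetching cost over $R$ blocks are

$$\Phi_R:=\max_{Y\text{ admissible}}\frac1{RT}\sum_{t=1}^{RT}\Theta_t^\top(Y_t-X_t),\qquad M_R:=\frac1{RT}\sum_{t=1}^{RT}\|X_t-X_{t-1}\|.$$

Our converse also holds against the weaker genie of [5], which optimizes one block at a time. The quantity of interest is

$$\begin{aligned}\texttt{Problem 0:}\quad&\Phi^*:=\inf_{\text{policies}}\ \sup_{\text{inputs}}\ \limsup_{R\to\infty}\Phi_R\\ \text{subject to}\quad&\limsup_{R\to\infty}M_R\le\mu\ \text{ on every input},\end{aligned}$$

where $\mu>0$. We consider deterministic policies. Replacing a random $X_t$ by its mean preserves the expected hit and does not increase the expected fetching cost, so the converse covers randomized policies too.

We now define the constant $\gamma$. For a sequence $H=(h_1,\dots,h_n)$ in $E^*$, let

$$\mathrm{Opt}(H):=\max_{y_1,\dots,y_n\in\mathcal X}\Big[\sum_{i=1}^n h_i^\top y_i-\mathrm{len}(y)\Big],\qquad \mathrm{len}(y):=\sum_{i=2}^n\|y_i-y_{i-1}\|,$$

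with $\mathrm{Opt}(\emptyset)=0$. A *tree* is a finite random sequence $Z=(\sigma_1v_1,\dots,\sigma_nv_n)$, where the $\sigma_i$ are independent fair signs and $v_i\in E^*$ is a function of $\sigma_1,\dots,\sigma_{i-1}$. Put $A(Z):=\mathbb E\sum_i\|v_i\|_*^2$ and

$$\gamma^2:=4\sup_{Z:\,A(Z)>0}\frac{\mathbb E\,\mathrm{Opt}(Z)-\Delta}{A(Z)}.\tag{1}$$

Translating $\mathcal X$ changes neither $\gamma$ nor the loss. In arguments about a general $\mathcal X$, we therefore take $0\in\mathcal X$.

### 2.1. DPP Tracking (DPP-Track) Algorithm

The algorithm combines a virtual queue with the following subroutine.

**Definition 1** *A $\Gamma$-tracker starts at some $X_0\in\mathcal X$ and maps $h_1,\dots,h_t\in E^*$ to a point $X_t\in\mathcal X$, continuously in $h_t$, so that*

$$h_t^\top(X_t-X_{t-1})\ge2\|X_t-X_{t-1}\|^2/\Gamma^2.\tag{2}$$

*Moreover, for every sequence $Y_0,Y_1,\dots\in\mathcal X$ there must be numbers $P_t\in[0,2\Delta]$ with*

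$$h_t^\top(Y_t-X_t)\le\|Y_t-Y_{t-1}\|-\frac{\|X_t-X_{t-1}\|^2}{\Gamma^2}+P_{t-1}-P_t.\tag{3}$$

**Proposition 1** *We have $\Delta/4\le\gamma^2<\infty$, and a $\Gamma$-tracker exists if and only if $\Gamma\ge\gamma$.*

*Proof:* See Sec. 8.

By (3), the squared movement of the tracker pays for the movement of the genie. Accordingly, our queue accumulates the *squared* fetching cost. Define

$$\mu_*:=\gamma\sqrt\nu,\qquad m:=\min\{\mu,\mu_*\}.$$

> **Algorithm 1: DPP-Track**
>
> Fix $V>0$ and a $\gamma$-tracker. Set $Q(1)=0$ and $\Theta_0=\hat\Theta_0=0$.
>
> For $t=1,2,\dots,RT$:
>
> 1. Set $K_t=(Q(t)+4\Delta)/V$.
> 2. Feed $h_t=(\hat\Theta_t+\Theta_{t-1}-\hat\Theta_{t-1})/K_t$ to the tracker and cache its output $X_t$.
> 3. Set $Q(t+1)=\max\{Q(t)+(\|X_t-X_{t-1}\|^2-m^2)/\gamma^2,\,0\}$.

The algorithm does not need to know $d$ or $\varepsilon$. We make no claim of efficiency for the optimal tracker on a general $\mathcal X$. An explicit tracker for $\mathcal X_{F,C}$ is given in Theorem 2.

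## 3. PERFORMANCE GUARANTEES AND OPTIMALITY OF DPP-TRACK

Our main result is expressed through

$$\Lambda:=\frac d2\Big(\frac{\mu_*^2}{m}-m\Big)+\varepsilon m.$$

Its proof is in Sec. 7.

**Theorem 1** *Let Assumption 1 hold.*

*(1) For all $\nu\in(0,\Delta]$, all $\mu,V>0$, all $T,R\ge1$ and every input, DPP-Track satisfies*

$$M_R\le m+\zeta,\qquad \Phi_R\le\Lambda+\varepsilon\nu+\frac{64\Delta^2T}{V}+\varepsilon\Big(\zeta+\frac{\Delta}{RT}\Big),$$

*where $\zeta:=\gamma^4dV/(4m^2RT)$. Consequently, $\Phi^*\le\Lambda+\varepsilon\nu$. The same bounds hold with any $\Gamma$-tracker if $\Gamma$ replaces $\gamma$ throughout.*

*(2) Fix $\mathcal X$, the norm, $d$, $\varepsilon$ and the ratio $\mu/\mu_*\in(0,\infty]$. If $\nu\to0$ and $\nu T\to\infty$, then*

$$\Phi^*=\Lambda+o(\sqrt\nu).$$

Above the threshold, a bound on the Mean Squared Error (MSE) is enough.

**Corollary 1** *Let $\mu\ge\mu_*$. In place of Assumption 1, suppose only that $\|\Theta_t\|_*\le d$ and $\|\hat\Theta_t\|_*\le d$. Put $\mathtt{mse}:=\limsup_n\frac1n\sum_{t\le n}\|\Theta_t-\hat\Theta_t\|_*^2$. Then DPP-Track, restarted as in Sec. 7.1, meets the long-run budget and satisfies*

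$$\limsup_R\Phi_R\le\gamma\sqrt{\nu\cdot\mathtt{mse}}+2d\nu.$$

By Theorem 1(2), the coefficient $\gamma$ cannot be lowered as $\nu\to0$ and $\nu T\to\infty$.

Next, we evaluate $\gamma$ for $\mathcal X_{F,C}$. By the symmetry $x\mapsto\mathbf 1-x$, it suffices to treat $c:=C/F\le1/2$. Let

$$b(a):=\frac a{e^a-1},\quad b(0):=1,\qquad \kappa(c):=\min_{a\ge0}\,[ac+b(a)].$$

For a minimizer $a$, put $\pi(w):=(e^{aw}-1)/(e^a-1)$, with $\pi(w)=w$ if $a=0$. Give each file a credit $w_{f,t}\in[0,1]$, starting from $\pi^{-1}(c)$, and update

$$w_{f,t}=\min\{1,\max\{0,\,w_{f,t-1}+h_{f,t}-\lambda_t\}\},\qquad x_{f,t}=\pi(w_{f,t}).\tag{4}$$

The scalar $\lambda_t$ is chosen by a monotone search so that $\mathbf 1^\top X_t=C$.

**Theorem 2** *For integers $1\le C\le F/2$, the update (4) is a $\sqrt{F\kappa(c)/2}$-tracker on $\mathcal X_{F,C}$. Hence $\gamma^2\le F\kappa(c)/2$. If $F=2C$, equality holds and $\gamma=\sqrt C$. As $F\to\infty$, uniformly in $C$,*

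$$\gamma^2=(1-o(1))\,F\kappa(c)/2.$$

*In particular, $\gamma^2\sim\frac C2\ln\frac FC$ when $F/C\to\infty$.*

*Proof:* See Sec. 9.

Finally, suppose that the policy knows $\Theta_t,\dots,\Theta_{t+W-1}$ exactly when it chooses $X_t$. Let $\mu_W$ be the infimum of the long-run budgets for which some policy has $\limsup_R\Phi_R\le0$ on all inputs with $\|\Theta_t\|_*\le d$.

**Theorem 3** *Let $T$ be a multiple of $W$. For all $\nu\in(0,\Delta]$ and $\delta\in(0,1]$,*

$$\mu_W\le\gamma\sqrt{\frac{(1+2\delta)\nu}{W}}+\frac{(1+2\delta)\nu}{\delta}.$$

*If $\mathcal X$, the norm and $d$ are fixed, $W\nu\to0$ and $\nu T\to\infty$, then $\mu_W=(1+o(1))\gamma\sqrt{\nu/W}$.*

*Proof:* See Sec. 10.

**Remark 1:** In the regime of these theorems, a cache that is much smaller than the catalog must fetch about

$$\sqrt{\frac{\nu C\ln(F/C)}{2W}}$$

files per slot to match the genie. With one-slot forecasts, bandwidth beyond $\mu_*$ has no first-order value, whatever the forecast error. Below $\mu_*$, replacing no forecasts by exact ones saves $d\mu$ hits per slot. This is small compared with the remaining loss when $\mu\ll\mu_*$.

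As an example of the non-asymptotic bound, the sizes $F=423$ and $C=42$ used in [5] give $\gamma\le9.8$. With exact forecasts, 9.8 fetches per slot therefore match every genie that fetches one file per slot.

**Remark 2:** In [5], the policy and the genie have the same budget. Taking $\mu=\nu$ and $s=1$ in (9) below gives a loss of at least $(1-o(1))d\gamma\sqrt\nu$, uniformly in $\varepsilon$. For $\varepsilon>0$, the forecasts in that construction obey $\hat\Theta_{t+1}=(d-\varepsilon)(\Theta_t-\hat\Theta_t)/\varepsilon$, so they are computed from the past. Since $\varepsilon$ can be arbitrarily small, no policy has a loss bounded by vanishing terms plus a multiple of the prediction error, as stated in [5, Corollary 1]. That corollary omits the term of [5, Theorem 1] proportional to $(\log D)/(\alpha V)$. This term does not vanish, because $\log D$ grows linearly in $V$.

## 4. CONCLUSIONS

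For a slow genie, we found the first-order minimax trade-off between cache hit, fetching budget and forecast error. It is the same for all finite-dimensional compact convex placement sets and all norms, up to one constant. A DPP algorithm whose queue measures squared fetching cost attains it. The converse is asymptotic, and the exact loss when $\nu$ is comparable to the cache size is not determined here. We also leave open the exact constant for whole-file caches and the case of time-varying prices.

## 6. USEFUL LEMMAS

**Lemma 1** *Let $V,\bar K>0$ and $0<\bar J\le\bar I\le B$. Let $I_t,J_t,P_t\in[0,B]$, and define*

$$Q(1)=0,\qquad Q(t+1)=\max\{Q(t)+J_t-\bar J,0\},\qquad K_t=(Q(t)+B)/V.$$

*Suppose that $I_t$ averages at most $\bar I$ over each block of $T$ indices, and that $J_t\le\bar J$ whenever $K_t\ge\bar K$. Then, for $n=RT$,*

$$\frac1n\sum_{t=1}^nJ_t\le\bar J+\frac{V\bar K}{n},\qquad \frac1n\sum_{t=1}^nK_t(I_t-J_t+P_{t-1}-P_t)\le\bar K(\bar I-\bar J)+\frac{4B^2T}{V}.$$

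*Proof:* The queue grows only when $Q(t)+B<V\bar K$, and then by at most $B$. Hence $Q(t)\le V\bar K$ for all $t$. The first claim follows from $\sum_t(J_t-\bar J)\le Q(n+1)$.

For the second claim, note that $K_1=B/V$, $|K_{t+1}-K_t|\le B/V$ and $K_t\le\bar K+B/V$. We split the sum into four parts.

- Comparing $K_t$ with its first value in each block gives $\sum_tK_t(I_t-\bar I)\le n(T-1)B^2/(2V)$.
- We have $\sum_tK_t(\bar I-\bar J)\le n\bar K(\bar I-\bar J)+nB^2/V$.
- Summing the drift bound $Q(t+1)^2\le Q(t)^2+2Q(t)(J_t-\bar J)+B^2$ gives $\sum_tQ(t)(\bar J-J_t)\le nB^2/2$. Thus $\sum_tK_t(\bar J-J_t)\le3nB^2/(2V)$.
- Summation by parts gives $\sum_tK_t(P_{t-1}-P_t)\le nB^2/V$.

The error terms total $n(T/2+3)B^2/V\le4nB^2T/V$. ∎

**Lemma 2** *Let $\psi$ be convex and continuously differentiable near $\mathcal X$, and put $D(x',x):=\psi(x')-\psi(x)-\nabla\psi(x)^\top(x'-x)$. Suppose that $\|\nabla\psi\|_*\le1$ and $D(x',x)\ge\|x'-x\|^2/\Gamma^2$ on $\mathcal X$. Then*

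$$X_t=\arg\max_{x\in\mathcal X}\,[h_t^\top x-D(x,X_{t-1})]$$

*is a $\Gamma$-tracker.*

*Proof:* The maximizer is unique and continuous in $h_t$. Write $w_t=\nabla\psi(X_t)$. Optimality gives

$$h_t^\top(y-X_t)\le(w_t-w_{t-1})^\top(y-X_t)\qquad\text{for all }y\in\mathcal X.$$

Taking $y=X_{t-1}$ gives $h_t^\top(X_t-X_{t-1})\ge D(X_t,X_{t-1})+D(X_{t-1},X_t)$, which implies (2).

Let $P_t:=\max_{\mathcal X}\psi-\psi(X_t)-w_t^\top(Y_t-X_t)$. Convexity gives $P_t\ge0$, and the gradient bound gives $P_t\le2\Delta$. Expanding the definitions,

$$(w_t-w_{t-1})^\top(Y_t-X_t)=P_{t-1}-P_t-D(X_t,X_{t-1})-w_{t-1}^\top(Y_t-Y_{t-1}).$$

Taking $y=Y_t$ now yields (3). ∎

## 7. PROOF OF THE MAIN RESULT

### 7.1. Average cache hit and fetching cost

Put $e_t:=\Theta_t-\hat\Theta_t$ and $g_t:=\hat\Theta_t+e_{t-1}=K_th_t$. Then $\|g_t\|_*\le d$, so (2) gives $\|X_t-X_{t-1}\|\le\gamma^2d/(2K_t)$. For an admissible $Y$, apply Lemma 1 with

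$$I_t=\|Y_t-Y_{t-1}\|,\quad J_t=\frac{\|X_t-X_{t-1}\|^2}{\gamma^2},\quad \bar I=\nu,\quad \bar J=\frac{m^2}{\gamma^2},\quad \bar K=\frac{\gamma^2d}{2m}.$$

We may take $B=4\Delta$ because $\gamma^2\ge\Delta/4$. Together with (3), the lemma gives

$$\frac1n\sum_t\|X_t-X_{t-1}\|^2\le m^2+2m\zeta,\qquad \frac1n\sum_tg_t^\top(Y_t-X_t)\le\frac d2\Big(\frac{\mu_*^2}m-m\Big)+\frac{64\Delta^2T}V.\tag{5}$$

The first bound and the Cauchy–Schwarz inequality give $M_R\le m+\zeta$. Since $\Theta_t-g_t=e_t-e_{t-1}$ and $e_0=0$, summation by parts gives

$$\sum_{t=1}^n(\Theta_t-g_t)^\top(Y_t-X_t)\le\Delta\|e_n\|_*+\sum_{t<n}\|e_t\|_*\big(\|X_{t+1}-X_t\|+\|Y_{t+1}-Y_t\|\big).\tag{6}$$

The right side is at most $\varepsilon\Delta+\varepsilon n(m+\zeta+\nu)$. This proves the finite-horizon bounds. Only (2), (3) and $\gamma^2\ge\Delta/4$ were used, so any $\Gamma$-tracker may be substituted.

For the long run, restart the algorithm on epochs of $2^j$ blocks, $j=0,1,\dots$, with $V=T2^{j/2}$. Each restart costs at most $\Delta$ in fetching. On any initial sequence of blocks of epoch $j$, the total excess loss and the total excess fetching are $O(2^{j/2})$. Hence $M_R\le m+O(R^{-1/2})$ and $\Phi_R\le\Lambda+\varepsilon\nu+O(R^{-1/2})$, with constants independent of $R$ and of the input. This proves part (1).

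In Corollary 1, we have $\|e_t\|_*\le2d$ and $\|g_t\|_*\le3d$. This triples $\bar K$ and $\zeta$, but $\bar K(\bar I-\bar J)$ remains zero. In (6), bound the terms involving $X$ by Cauchy–Schwarz and (5), and bound those involving $Y$ by $2d\nu n$. Summing over epochs proves the corollary.

### 7.2. Converse

We stretch a nearly extremal tree in time. The genie collects the value of the tree, while a causal policy collects only a fixed amount per unit fetched.

Fix $0<\gamma'<\gamma$, $\eta\in(0,1)$ and $s\ge1$. Choose a tree $Z$ with $A:=A(Z)>0$ and $\mathbb E\,\mathrm{Opt}(Z)\ge\Delta+\gamma'^2A/4$. For each sign pattern, fix an optimal path $y$, and let $G:=\sum_i\sigma_iv_i^\top y_i$ and $L:=\Delta+\mathrm{len}(y)$. Then

$$\mathbb EG\ge\mathbb EL+\gamma'^2A/4\ge\gamma'\sqrt{A\,\mathbb EL}.\tag{7}$$

Implied constants below may depend on $\mathcal X,d,Z,\eta,s$, but not on $\nu,T,\mu,\varepsilon$.

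**The input.** Put

$$r:=\frac{s^2-1}{s^2+1},\qquad N:=s\sqrt{\frac{\mathbb EL}{A\nu}}.$$

A *run of height $l$* is a Markov chain $\chi_1,\chi_2,\dots\in\{\pm1\}$ with a fair initial sign and $\mathbb E[\chi_{j+1}\mid\chi_j]=r\chi_j$, stopped when $|\chi_1+\dots+\chi_j|=l$. By symmetry, the sign of the final sum is fair.

The process $\chi_1+\dots+\chi_j+r\chi_j/(1-r)$ is a martingale. Its increments $(\chi_{j+1}-r\chi_j)/(1-r)$ have conditional variance $(1+r)/(1-r)=s^2$. By optional stopping, the expected duration of the run is $l^2/s^2+O(l)$. The expected remaining duration from any state is $O(l^2)$, so the Markov property bounds the second moment of the duration by $O(l^4)$.

A *cycle* descends the tree from its root. At a node with vector $v\ne0$, it performs a fresh run of height $\lceil N\|v\|_*\rceil$ and emits $\chi_jv/\|v\|_*$ in successive slots. The final sign of the run is the sign $\sigma$ of that node. The emitted vectors thus sum to $N\sigma v+O(1)$. At a node with $v=0$, the cycle tosses a fair coin and emits nothing. The duration of a cycle has mean $N^2A/s^2+O(N)=(1+o(1))\mathbb EL/\nu$ and second moment $O(\nu^{-2})$.

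In each block, perform $k:=\lfloor(1-\eta)\nu T/\mathbb EL\rfloor$ independent cycles. Truncate them at the end of the block, or pad with zeros if they finish early. Let $\xi_t$ be the vector emitted in slot $t$, and set

$$\hat\Theta_t:=(d-\varepsilon)\xi_t,\qquad \Theta_t:=(d-\varepsilon)\xi_t+\varepsilon\xi_{t+1}.$$

This input satisfies Assumption 1.

**The genie.** Since $k\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, all $k$ cycles finish within the block and their values of $L$ sum to at most $\nu T$. On this event, the genie holds $y_i$ during the run at depth $i$ of each cycle, and stays put during the padding. This is feasible from any inherited placement, because $L$ includes $\Delta$ for repositioning. Otherwise, the genie moves to $0$ and stays there, which is feasible once $\nu T\ge\Delta$.

As $G$ is bounded and $N\to\infty$, the expected value of $\sum_t\xi_t^\top Y_t$ over a block is $kN(\mathbb EG-o(1))$. By (7), this is at least $(1-\eta-o(1))\,s\gamma'\sqrt\nu\,T$. Summation by parts over the block gives

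$$\sum_t\Theta_t^\top Y_t\ge d\sum_t\xi_t^\top Y_t-\varepsilon(\nu T+2\Delta).$$

Hence the genie's expected hit per slot is at least

$$(1-\eta-o(1))\,d\,s\,\gamma'\sqrt\nu.\tag{8}$$

**The policy.** Let $\mathcal F_t$ be generated by the randomness used up to the emission of $\xi_t$. Then $X_t$ is $\mathcal F_t$-measurable. We have $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=r\xi_t$ unless $t$ ends a run or a block. Such slots form a fraction $O(\nu)$ of all slots.

Let $p$ and $q$ be the averages over $t\le n=RT$ of $\mathbb E[\xi_t^\top X_t]$ and $\mathbb E[\xi_{t+1}^\top X_t]$, respectively. Since $\|\xi_t\|_*\le1$ and $\|X_t\|\le\Delta$,

$$q=rp+O(\nu),\qquad p-q\le\mathbb EM_R+O(1/n).$$

Thus $(1-r)p\le\mathbb EM_R+O(\nu+1/n)$. The policy's expected hit per slot is therefore

$$(d-\varepsilon)p+\varepsilon q\le\Big(\frac d{1-r}-\varepsilon\Big)\mathbb EM_R+O(\nu+1/n),$$

where $1/(1-r)=(1+s^2)/2$.

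**The comparison.** Both $M_R$ and $\Phi_R$ are bounded. Fatou's lemma gives $\limsup_R\mathbb EM_R\le\mu$ and $\mathbb E\limsup_R\Phi_R\ge\limsup_R\mathbb E\Phi_R$. Subtract the policy's hit from (8), and then let $\eta\downarrow0$ and $\gamma'\uparrow\gamma$. For every fixed $s\ge1$, uniformly in $\mu$ and $\varepsilon$, we obtain

$$\Phi^*\ge d\,s\,\mu_*-\mu\Big(\frac{d(1+s^2)}2-\varepsilon\Big)-o(\sqrt\nu).\tag{9}$$

If $\mu\le\mu_*$, the choice $s=\mu_*/\mu$ makes the right side $\Lambda-o(\sqrt\nu)$.

If $\mu>\mu_*$, use the construction with $s=1$ and with $d$ replaced by $\varepsilon$. Then $\hat\Theta_t=0$, and Assumption 1 still holds. The policy's expected hit is $\varepsilon q=O(\nu)$, whatever its budget. By (8), $\Phi^*\ge\varepsilon\mu_*-o(\sqrt\nu)=\Lambda-o(\sqrt\nu)$.

Together with part (1), this proves part (2). ∎

## 8. PROOF OF PROPOSITION 1

We use three facts that follow directly from the definition of $\mathrm{Opt}$.

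(a) $\mathrm{Opt}(H)+\mathrm{Opt}(H')-\Delta\le\mathrm{Opt}(H,H')\le\mathrm{Opt}(H)+\mathrm{Opt}(H')$.

(b) Replacing two adjacent entries by their sum does not increase $\mathrm{Opt}$.

(c) Inserting a zero entry does not change $\mathrm{Opt}$.

**Bounds on $\gamma$.** Choose $x,x'\in\mathcal X$ at distance $\Delta$, and $v$ with $\|v\|_*=4$ and $v^\top(x-x')=4\Delta$. The one-step tree $(\sigma v)$ has $\mathbb E\,\mathrm{Opt}=2\Delta$ and $A=16$. Hence $\gamma^2\ge\Delta/4$.

Suppose that a $\Gamma$-tracker exists, and feed it $k$ independent copies of a tree $Z$. Each $h_t$ has conditional mean zero, so

$$\mathbb E\,h_t^\top X_t=\mathbb E\,h_t^\top(X_t-X_{t-1})\le\mathbb E\Big[\frac{\|X_t-X_{t-1}\|^2}{\Gamma^2}+\frac{\Gamma^2}4\|h_t\|_*^2\Big].$$

Sum (3) along an optimal path $Y$ with $Y_0=Y_1$, and use (a). This gives

$$k\,(\mathbb E\,\mathrm{Opt}(Z)-\Delta)\le2\Delta+k\Gamma^2A(Z)/4.$$

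Letting $k\to\infty$ shows that $\gamma\le\Gamma$. Lemma 2, applied to a small multiple of a squared Euclidean norm, provides some tracker. Thus $\gamma<\infty$.

It remains to construct a $\gamma$-tracker, since it is also a $\Gamma$-tracker for every $\Gamma\ge\gamma$.

**A smooth potential.** Define

$$\Psi(H):=\sup_Z\Big[\mathbb E\,\mathrm{Opt}(H,Z)-\frac{\gamma^2}4A(Z)\Big],$$

where the empty tree is allowed. By (a) and (1),

$$\mathrm{Opt}(H)\le\Psi(H)\le\mathrm{Opt}(H)+\Delta.\tag{10}$$

Let $\varphi_H(h):=\Psi(H,h)$. By (c), $\varphi_H(0)=\Psi(H)$. The function $\varphi_H$ is a supremum of affine functions whose slopes are averages of points of $\mathcal X$. It is therefore convex, and its subgradients lie in $\mathcal X$.

Any two trees can be padded with zeros and joined under a root with vector $v$. Together with (b), this gives

$$\frac{\varphi_H(h+v)+\varphi_H(h-v)}2\le\frac{\Psi(H,h,v)+\Psi(H,h,-v)}2\le\varphi_H(h)+\frac{\gamma^2}4\|v\|_*^2.$$

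So the continuous function $z\mapsto\varphi_H(h+zv)-\gamma^2\|v\|_*^2z^2/4$ is midpoint concave, and hence concave. As $\varphi_H$ is also convex, it has two-sided derivatives in all directions and is differentiable. For all $h,h',v$, we then have

$$\varphi_H(h)+(h'+v-h)^\top\nabla\varphi_H(h)\le\varphi_H(h'+v)\le\varphi_H(h')+v^\top\nabla\varphi_H(h')+\frac{\gamma^2}4\|v\|_*^2.$$

Optimizing over $v$ yields

$$\varphi_H(h')\ge\varphi_H(h)+(h'-h)^\top\nabla\varphi_H(h)+\frac{\|\nabla\varphi_H(h')-\nabla\varphi_H(h)\|^2}{\gamma^2}.\tag{11}$$

**The tracker.** Let $H_t:=(h_1,\dots,h_t)$ and

$$X_t:=\nabla\varphi_{H_t}(0)\in\mathcal X.$$

By (b) and (c), $\varphi_{H_t}(v)\ge\varphi_{H_{t-1}}(h_t+v)$ for all $v$, with equality at $v=0$. Both sides are differentiable, so their gradients agree at $v=0$. Thus two consecutive placements are gradients of the same function:

$$X_{t-1}=\nabla\varphi_{H_{t-1}}(0),\qquad X_t=\nabla\varphi_{H_{t-1}}(h_t).$$

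In particular, $X_t$ is continuous in $h_t$. Adding (11) for the pairs $(h,h')=(0,h_t)$ and $(h_t,0)$ gives (2). The second pair alone gives

$$h_t^\top X_t\ge\Psi(H_t)-\Psi(H_{t-1})+\|X_t-X_{t-1}\|^2/\gamma^2.\tag{12}$$

Define the work function by $\omega_0:=0$ and

$$\omega_t(x):=\max_{y_1,\dots,y_t\in\mathcal X}\Big[\sum_{i\le t}h_i^\top y_i-\mathrm{len}(y)-\|x-y_t\|\Big].$$

For $x\in\mathcal X$, it lies in $[\mathrm{Opt}(H_t)-\Delta,\mathrm{Opt}(H_t)]$. Hence, by (10), $P_t:=\Psi(H_t)-\omega_t(Y_t)$ lies in $[0,2\Delta]$. Choosing $y_t=Y_t$ and using the triangle inequality gives

$$h_t^\top Y_t\le\omega_t(Y_t)-\omega_{t-1}(Y_{t-1})+\|Y_t-Y_{t-1}\|.$$

Subtracting (12) gives (3). ∎

## 9. PROOF OF THEOREM 2

We first record some properties of $\kappa$. It is continuous on $(0,1/2]$. Since $b(a)+a/2=(a/2)\coth(a/2)\ge1$, we have $\kappa(1/2)=1$, attained at $a=0$. For $c<1/2$, a minimizer is positive because $b'(0)=-1/2$. In both cases, $-b'(a)=c$.

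Put $l=\ln(1/c)$. Considering $a\ge l$ and $a\le l$ separately gives $\kappa(c)\ge cl$. The choice $a=l+\ln l$ then shows that $\kappa(c)\sim c\ln(1/c)$ as $c\to0$.

Below, $a$ is a minimizer and $b=b(a)$. Note that $\pi'=a\pi+b$.

### 9.1. The explicit tracker

Let $\psi(x):=\sum_f\int_0^{x_f}\pi^{-1}(z)\,dz$. On $\mathcal X_{F,C}$, we have $\nabla\psi\in[0,1]^F$, so $\|\nabla\psi\|_*\le1$. By Cauchy–Schwarz,

$$u^\top\nabla^2\psi(x)\,u=\sum_f\frac{u_f^2}{ax_f+b}\ge\frac{\|u\|_1^2}{aC+bF}=\frac{4\|u\|^2}{F\kappa(c)}.$$

Hence Lemma 2 applies with $\Gamma^2=F\kappa(c)/2$. The optimality conditions of its update are (4). Proposition 1 now gives $\gamma^2\le F\kappa(c)/2$.

### 9.2. Lower bound on the constant

**A Gaussian inequality.** Let $\chi\in\{\pm1\}^F$ be a symmetric random vector with covariance $\Sigma$. For $S>0$, let $\beta_1,\dots,\beta_k$ be independent $\mathcal N(0,(S/k)\Sigma)$ vectors. We claim that any random $y_1,\dots,y_k\in\mathcal X_{F,C}$, possibly dependent on all the $\beta_j$, satisfy

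$$\mathbb E\sum_j\beta_j^\top y_j\le2\gamma\sqrt{S\,(C+\mathbb E\,\mathrm{len}(y))}.\tag{13}$$

Fix $K>0$, and let $v_1,\dots,v_{kn}$ be independent copies of $\chi\sqrt{S/(kn)}/K$. Conditionally on them, $(\sigma_iv_i)_i$ is a tree with $A\le4S/K^2$, since $\|\chi\|_*\le2$. Apply (1) with $\Delta=C$, and merge the entries in groups of $n$ using (b). The function $\mathrm{Opt}$ is Lipschitz and the group sums have bounded second moments. The central limit theorem therefore gives

$$\mathbb E\,\mathrm{Opt}(\beta_1/K,\dots,\beta_k/K)\le C+\gamma^2S/K^2.$$

So the left side of (13) is at most $K(C+\mathbb E\,\mathrm{len}(y))+\gamma^2S/K$. Optimizing over $K$ proves the claim.

**One file.** Fix $c\in(0,1/2]$. Let $\beta(t)$ be a standard Brownian motion, and let $w$ be the stationary reflected process on $[0,1]$ given by

$$dw=d\beta-\tfrac a2\,dt+dU^0-dU^1,$$

where $U^i$ starts at zero and increases only when $w=i$. We use two standard facts [20]. The stationary density of $w$ is proportional to $e^{-aw}$, and from $w$ the process reaches $1$ before $0$ with probability $\pi(w)$. Itô's formula for $\int_0^w\pi$, together with stationarity and $\pi'-a\pi=b$, gives $\mathbb E\,U^1(S)=bS/2$.

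Let $y(t)\in\{0,1\}$ be the first endpoint that $w$ visits at or after time $t$. This is a stationary step function, and direct integration gives

$$\mathbb E\,y(t)=\mathbb E\,\pi(w)=-b'(a)=c.$$

Each jump of $y$ begins a crossing of $[0,1]$. Upward jumps occur at $w=0$ and downward jumps at $w=1$. Completed crossings form an alternating renewal process, so the number of jumps in $[0,S]$ has finite moments. By stationarity, the expected number of jumps of each type is $uS$ for some $0<u<\infty$.

Since $y=1$ when $w=1$ and $y=0$ when $w=0$, integration by parts gives, path by path,

$$\int_0^Sy\,d\beta=\big[yw\big]_0^S+\#\{\text{downward jumps}\}+\frac a2\int_0^Sy\,dt+U^1(S).$$

The expectation of the right side is $S(u+\kappa(c)/2)\ge S\sqrt{2u\kappa(c)}$.

Sample $y_j:=y(jS/k)$, and let $\beta_j$ be the corresponding increments of $\beta$. As $k\to\infty$, the sum $\sum_j\beta_jy_j$ converges to $\int_0^Sy\,d\beta$. It is dominated by the integrable variable $2(1+\#\text{jumps})\sup_{t\le S}|\beta(t)|$. Thus, for any $\eta\in(0,1)$ and $S>0$, there is a $k$ with

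$$\mathbb Ey_j=c,\qquad \mathbb E\sum_{j\ge2}|y_j-y_{j-1}|\le2uS,\qquad \mathbb E\sum_j\beta_jy_j\ge(1-\eta)S\sqrt{2u\kappa(c)}.\tag{14}$$

**The case $F=2C$.** Pair the files. For each pair, take an independent copy of (14) with $c=1/2$. Assign $(\beta_j,y_j)$ to one file and $(-\beta_j,1-y_j)$ to the other. The resulting placements lie in $\mathcal X_{F,C}$, and the covariance is that of a sign vector with opposite signs within each pair. By (13),

$$(1-\eta)FS\sqrt{2u\kappa(c)}\le2\gamma\sqrt{S(C+FuS)}.\tag{15}$$

Letting $S\to\infty$ and $\eta\to0$ gives $\gamma^2\ge F\kappa(1/2)/2=C$.

**The case $F\to\infty$ with $C/F\to c>0$.** Fix $\eta$, $S$ and $k$, and use an independent copy of (14) for each file. Then $\mathbb E|\mathbf 1^\top y_j-C|=o(F)$. Flip $|\mathbf 1^\top y_j-C|$ coordinates of $y_j$ to bring it into $\mathcal X_{F,C}$. This changes the expected length by $o(F)$. By Cauchy–Schwarz, it also changes the expected gain by $o(F)$. Hence (15) holds with these errors, and letting $F\to\infty$, then $S\to\infty$ and $\eta\to0$, gives $\liminf\gamma^2/F\ge\kappa(c)/2$.

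**The case $C/F\to0$.** Take $k=S=1$ and $\Sigma=I$. Form $C$ disjoint groups of $\lfloor F/C\rfloor$ files, and cache the file with the largest Gaussian coordinate in each group. The expected gain is $(1-o(1))C\sqrt{2\ln(F/C)}$, and the length is zero. By (13),

$$\gamma^2\ge(1-o(1))\frac C2\ln\frac FC=(1-o(1))\frac{F\kappa(C/F)}2.$$

Every sequence with $F\to\infty$ has a subsequence covered by one of the last two cases. This proves uniformity in $C$. ∎

## 10. PROOF OF THEOREM 3

**Upper bound.** Divide time into frames of $W$ slots. At the start of frame $j$, its demands $\theta_1,\dots,\theta_W$ are known. A $\gamma$-tracker will choose an anchor $\bar X_j$, and the cache will follow a closed loop through that anchor.

Given a price $K_j>0$, define for $x\in E$

$$u_j(x):=\max_{x_1,\dots,x_W\in\mathcal X}\Big[\frac1{K_j}\sum_{i=1}^W\theta_i^\top x_i-\delta\sum_{i=1}^{W+1}\|x_i-x_{i-1}\|\Big],\qquad x_0=x_{W+1}=x.$$

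This function is concave and $2\delta$-Lipschitz. Let $\bar X(h)$ be the next output of the tracker on input $h$. It is continuous in $h$. Hence $h\mapsto\partial u_j(\bar X(h))$ has a closed graph and nonempty convex values in the dual ball of radius $2\delta$. By Kakutani's theorem, there is an $h_j\in\partial u_j(\bar X(h_j))$.

Feed $h_j$ to the tracker and set $\bar X_j=\bar X(h_j)$. During the frame, play a loop that attains $u_j(\bar X_j)$, and let $\ell_j$ be its length. Define

$$J_j:=\delta\ell_j+\|\bar X_j-\bar X_{j-1}\|^2/\gamma^2.$$

Suppose that the genie fetches a total of $n_j$ in this frame, and put $I_j:=(1+2\delta)n_j$. Closing its path at $Y_{jW}$ gives a loop of length at most $2n_j$. By concavity and (3), applied to the sequence $(Y_{jW})_j$,

$$\begin{aligned}\frac1{K_j}\sum_{t\in\text{frame }j}\Theta_t^\top(Y_t-X_t)&\le u_j(Y_{jW})-u_j(\bar X_j)+2\delta n_j-\delta\ell_j\\&\le h_j^\top(Y_{jW}-\bar X_j)+2\delta n_j-\delta\ell_j\\&\le I_j-J_j+P_{j-1}-P_j.\end{aligned}$$

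Generate $K_j$ by the queue of Lemma 1, with $\bar I=\bar J=(1+2\delta)W\nu$, $B=6W\Delta$ and blocks of $T/W$ frames. We must check that $J_j\le\bar J$ when $K_j$ is large.

A loop of length $\ell$ through a point of $\mathcal X$ gains at most $Wd\ell/2$ hits over staying at that point. So if $K_j\ge Wd/\delta$, then $\ell_j=0$, and $u_j$ is linear on $\mathcal X$ with slope of norm at most $Wd/K_j$. In that case, (2) and concavity give

$$\frac{2\|\bar X_j-\bar X_{j-1}\|^2}{\gamma^2}\le h_j^\top(\bar X_j-\bar X_{j-1})\le u_j(\bar X_j)-u_j(\bar X_{j-1})\le\frac{Wd}{K_j}\|\bar X_j-\bar X_{j-1}\|.$$

Thus Lemma 1 applies with $\bar K=\max\{Wd/\delta,\ \gamma Wd/(2\sqrt{\bar J})\}$.

With the restarts of Sec. 7.1, the long-run loss is at most zero, and the long-run average of $J_j$ is at most $\bar J$. Apart from restarts, the total amount fetched is at most $\sum_j(\|\bar X_j-\bar X_{j-1}\|+\ell_j)$. By Cauchy–Schwarz, its long-run average is at most $\gamma\sqrt{\bar J}+\bar J/\delta$ per frame. Dividing by $W$ gives the stated bound. When $W\nu\to0$, the choice $\delta=(W\nu/\Delta)^{1/4}$ makes this bound $(1+o(1))\gamma\sqrt{\nu/W}$.

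**Lower bound.** Consider inputs whose demand is zero outside the slots $W,2W,\dots$. In slot $jW$, the policy cannot see the demand of slot $(j+1)W$. The placements $X_{jW}$ therefore form a policy with exact one-slot forecasts and budget $W\mu$. Any schedule for these slots that is admissible with parameters $(W\nu,T/W)$ extends to an admissible schedule with parameters $(\nu,T)$, by staying put in between.

Fix $\rho\in(0,1)$. By Theorem 1(2) with $\varepsilon=0$, every budget with $W\mu\le\rho\gamma\sqrt{W\nu}$ has positive worst-case loss once $W\nu$ is small and $\nu T$ is large. Hence $\mu_W\ge(1-o(1))\gamma\sqrt{\nu/W}$. ∎
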